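\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Conformal Prediction with Partially Labeled Data\\ and an Unknown Labeling Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If calibration labels are only known to lie in candidate sets, then a prediction set that is valid without further assumptions must essentially contain all candidates. We show that this cost can be avoided without knowing how the candidates were generated and without a single precise label. We assume only a bound on the dimension of the labeling mechanism, a bound that all instance-independent mechanisms satisfy. Our calibration rule is valid at every sample size. When an observable rank condition holds, its coverage exceeds the nominal level by only $O(1/n)$, as with precise labels. We also determine, for every distribution, the smallest asymptotic size of valid prediction sets, and we attain it. Under the rank condition, this size equals that of an oracle that knows the distribution of the true labels.
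\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a classifier into a set-valued predictor that contains the true label with a prescribed probability $1-\epsilon$ \citep{vovk2005}. With $n$ precisely labeled calibration points and no ties, the guarantee is two-sided: coverage is at least $1-\epsilon$ and at most $1-\epsilon+1/(n+1)$. The upper bound is what keeps the sets small.

In partial label learning (PLL), each instance comes with a set of candidates, one of which is its true label. \citet{javanmardi2023} carried CP over to such data. Only one of their rules is valid without conditions on the classifier, and on ten-class benchmarks with randomly added candidates it returns more than nine labels on average. Their rules with small sets can undercover, and they leave efficiency as an open problem. Some assumption is needed to solve it, because a predictor that is valid for all labeling mechanisms has to cover even the worst candidate \citep{cauchois2022}. Existing remedies for related problems use a known mechanism or a sample of precise labels.

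We show that neither is necessary. The fact that a candidate set never omits the true label is typically enough to reveal the mechanism. Our only assumption for validity is a bound on the \emph{dimension} of the mechanism, which measures how much it can vary with the instance. The results are as follows.
\begin{itemize}
\item One calibration rule is valid at every sample size, for every score function and every distribution obeying the bound. If a certain observable singular value is positive, its coverage is at most $1-\epsilon+O(1/n)$, and its coverage given the calibration data is within $O(n^{-1/2})$ of the target in root mean square (Theorem~\ref{thm:main}). These are the orders that CP achieves with precise labels.
\item For every distribution obeying the bound, we find the smallest asymptotic size of valid prediction sets, and a single valid procedure attains it (Theorem~\ref{thm:size}).
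\item This size equals the fully supervised optimum under a rank condition. For instance-independent mechanisms in which every candidate can be the true label, the condition is also necessary (Theorem~\ref{thm:oracle}). Whether it holds for almost all mechanisms or for none is decided by counting candidate sets (Proposition~\ref{prop:hall}).
\end{itemize}

\section{Background}

\subsection{Partial Label Learning}

Let $\cX$ be a standard Borel space and $\cY=\{1,\dots,K\}$ with $K\ge2$. An instance, its label and its candidate set form a triple $(X,Y,S)$ with law $P$, and we always assume $Y\in S\subseteq\cY$. The learner sees $n\ge2$ independent copies $(X_i,S_i)$ of $(X,S)$. The \emph{mechanism} is the conditional law of $S$ given $(X,Y)$. It is \emph{instance-independent} if it has the form $Q(s\mid y)$. Such a mechanism may still depend on the true label in an arbitrary way, as when certain people tend to be named together in photo captions.

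Learning is known to be possible for deterministic labels when no wrong label accompanies the true one too often \citep{cour2011,liu2014}. A known mechanism can be inverted \citep{cid2012}. Unknown mechanisms have been handled when $S$ is a cell of an independent random partition of $\cY$ \citep{fotakis2021}, and when the class distributions are jointly irreducible, which roughly means that every class has nearly unambiguous instances \citep{katz2019}. We assume none of this.

Our identification argument has two classical precedents. Covariates that do not affect the mechanism have been used to correct for selection, coarsening and label shift \citep{dhaultfoeuille2010,plass2017,lipton2018}. Prescribed zeros and rank conditions have long served to make a factorization unique in factor analysis \citep{anderson1956}. Here the zeros come from the constraint $Y\in S$.

\subsection{Conformal Prediction}

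Fix $\epsilon\in(0,1/2)$ and a nonconformity score $\alpha:\cX\times\cY\to\RR$ obtained from separate training data, for example $\alpha(x,y)=1-\hat f(x)_y$ for a probabilistic classifier $\hat f$. For $t\in[-\infty,\infty]$, put
\[
\cT_t(x)=\{y:\alpha(x,y)\le t\},\qquad F(t)=\PP\big(\alpha(X,Y)\le t\big).
\]
A calibration rule selects a possibly randomized threshold $\tau$. On an independent test point, its coverage is $F(\tau)$ given $\tau$, and $\E F(\tau)$ overall. With precise labels and continuous $F$, inductive CP satisfies
\begin{equation}\label{eq:classical}
1-\epsilon\le\E F(\tau)\le1-\epsilon+O(1/n),\qquad \E\big(F(\tau)-1+\epsilon\big)^2=O(1/n)
\end{equation}
\citep{vovk2012}. Our first aim is to obtain \eqref{eq:classical} from partial labels.

Earlier guarantees for set-valued data concern covering all candidates \citep{javanmardi2023,liu2025} or at least one of them \citep{cauchois2022}. \citet{fuchs2025} use conformal sets to prune candidates during training. For noisy labels, \citet{sesia2023} use a noise model that is known, bounded or estimated from clean data, and add a margin of order $n^{-1/2}$. Under label shift, where precise source labels are available, estimated weights give asymptotic validity \citep{podkopaev2021}, or finite-sample validity through confidence intervals \citep{si2024}.

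\section{Conformal Prediction with an Unknown Labeling Mechanism}

For each label $y$, consider the vector and the scalar
\[
q_y(x)=\big(\PP(Y=y,\,S=s\mid X=x)\big)_{s\subseteq\cY},\qquad p_y(x)=\one^\top q_y(x)=\PP(Y=y\mid X=x).
\]
Let $V_y$ be the smallest linear subspace containing $q_y(X)$ almost surely, and let $r_y=\dim V_y$. We call $\sum_y r_y$ the \emph{dimension} of $P$, or of its mechanism. Write $\cP_R$ for the set of laws of dimension at most $R$. A procedure is \emph{$R$-valid} if its coverage is at least $1-\epsilon$ for every $P\in\cP_R$ and every $n$.

All laws with an instance-independent mechanism belong to $\cP_K$. If the classes split into $R$ unobserved subclasses in total, and the mechanism depends on the instance only through its subclass, then $P\in\cP_R$. For $R=K2^{K-1}$, the set $\cP_R$ contains every law.

Let $Q$ be a matrix whose columns list bases of $V_1,\dots,V_K$, and let $D_y$ be the diagonal $0/1$ matrix that selects the columns of label $y$. There is a bounded coordinate vector $c(X)$ with
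\begin{equation}\label{eq:coord}
q_y(X)=QD_y\,c(X)\qquad\text{for all }y.
\end{equation}
In the instance-independent case with all classes present, we take the columns $Q(\cdot\mid y)$, so that $c=(p_1,\dots,p_K)^\top$.

\subsection{Recovering the Label Distribution}

Fix feature maps $g:\cX\to\RR^{d_1}$ and $\phi:2^{\cY}\to\RR^{d_2}$ whose values have Euclidean norm at most one. For $R=K$, natural choices are $g=\hat f$ and $\phi(s)=\one_s/|s|$, where $\one_s$ is the indicator vector of $s$. Define
\[
\bar g=\E\,g(X),\qquad M=\E\big[\phi(S)g(X)^\top\big],\qquad M_y=\E\big[\ind{y\notin S}\,\phi(S)g(X)^\top\big].
\]
Instances of class $y$ never contribute to $M_y$, so the kernel of $M_y$ carries information about that class. Let $E_y$ be the orthogonal projection onto $\ker M_y\cap(\ker M)^\perp$, let $W=\sum_yE_y$, and put
\begin{equation}\label{eq:sigma}
\sigma=\min\big\{s_R(M),\ s_{(K-1)R}(M_1\oplus\dots\oplus M_K)\big\}\in[0,1].
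\end{equation}
Here $s_j$ is the $j$th largest singular value, or zero if there is none, and $\oplus$ forms a block diagonal matrix. All these quantities depend only on the law of $(X,S)$. We write $A^+$ for the pseudoinverse and $\|A\|$ for the operator norm.

\begin{theorem}\label{thm:decode}
If $P\in\cP_R$ and $\sigma>0$, then for every $y$, almost surely,
\begin{equation}\label{eq:decode}
p_y(X)=\E\big[\,\bar g^\top E_yW^+M^+\phi(S)\,\big|\,X\big].
\end{equation}
Moreover, $\ker M\subseteq\ker M_y$, the nonzero singular values of $M$ and $M_y$ are at least $\sigma$, and the nonzero eigenvalues of $W$ are at least $\sigma^2$.
\end{theorem}

\begin{proof}
Let $Q_{s\cdot}$ be the row of $Q$ indexed by $s$, and put
\[
\Phi=\sum_s\phi(s)Q_{s\cdot},\qquad \Phi_y=\sum_{s\not\ni y}\phi(s)Q_{s\cdot},\qquad G=\E\big[c(X)g(X)^\top\big].
\]
By \eqref{eq:coord}, $M=\Phi G$ and $M_y=\Phi_yG$. Since $Y\in S$, we have $\Phi_yD_y=0$.

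The matrix $Q$ has at most $R$ columns, while $\rank M\ge R$. Hence $Q$ has exactly $R$ columns, $\Phi$ is injective and $G$ is surjective. In particular, $\ker M=\ker G\subseteq\ker M_y$, $GG^+=I$ and $M^+=G^+\Phi^+$. Next, $\rank M_y=\rank\Phi_y\le R-r_y$. These upper bounds sum to $(K-1)R$, so $\sigma>0$ forces equality in each of them. This proves the claim on singular values and shows that $\ker\Phi_y=\range D_y$.

It follows that $\range E_y=G^+(\range D_y)$. Thus $U=(\ker M)^\perp$ is the direct sum of the ranges of the $E_y$, and the components of $u\in U$ are $\Pi_yu$, where $\Pi_y=G^+D_yG$. The matrix $W$ is positive definite on $U$ and zero on $U^\perp$. Therefore $u=\sum_yE_yW^+u$ is also a decomposition into these ranges. By uniqueness, $E_yW^+=\Pi_y$ on $U$, and both sides vanish on $U^\perp$.

Since $\one^\top Qc(X)=1$, we have $\bar g^\top=\one^\top QG$. Consequently,
\[
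\bar g^\top E_yW^+M^+=\one^\top QG\,G^+D_yG\,G^+\Phi^+=\one^\top QD_y\Phi^+ .
\]
Applying this to $\E[\phi(S)\mid X]=\Phi c(X)$ gives $\one^\top QD_yc(X)=p_y(X)$.

Finally, $M\Pi_y=\Phi D_yG=\E[\ind{Y=y}\phi(S)g(X)^\top]$ has norm at most $\PP(Y=y)$. As $\Pi_y$ maps into $U$, this gives $\|\Pi_y\|\le\PP(Y=y)/\sigma$. Hence $W^+=W^+WW^+=\sum_y\Pi_y^\top\Pi_y$ has norm at most $\sigma^{-2}$.
\end{proof}

\subsection{Calibration}

One could insert empirical matrices into \eqref{eq:decode} and add a confidence margin, but this would overcover by order $n^{-1/2}$ or more. We avoid such a margin with two tools, both proved in the appendices.

The first is a bounded and exactly unbiased estimator of $F$. Given $\sigma_0\in(0,1]$, put
\begin{equation}\label{eq:BL}
B=C_0K\sigma_0^{-3},\qquad L=C_0K^2\sigma_0^{-6},
\end{equation}
where $C_0\ge1$ is a universal constant. Lemma~\ref{lem:score} constructs a routine that reads a random number $T$ of unused observations, with $\E T^2\le L^2$, and returns a \emph{weighted score} $(a,w)\in\RR\times[-B,B]$. Whenever $P\in\cP_R$ and $\sigma_0\le\sigma$,
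\begin{equation}\label{eq:unbiased}
\E\big[w\,\ind{a\le t}\big]=F(t)\qquad\text{for all }t\in[-\infty,\infty].
\end{equation}

The second tool finds a root without bias. Let $\xi_1,\dots,\xi_N$ be independent signs with means $f_1,\dots,f_N$, and set $f_0=-1$ and $f_{N+1}=1$. Consider the walk $Z_k=\xi_1+\dots+\xi_k$ for $0\le k\le N$. Using a fair coin, let
\begin{equation}\label{eq:J}
J=\text{the first minimizer of }Z\qquad\text{or}\qquad J=1+\text{the last minimizer of }Z.
\end{equation}
Lemma~\ref{lem:walk} shows that $\E f_J=0$, whatever the means are. This identity takes over the role of exchangeability in ordinary CP.

To define the calibration rule, put
\[
\gamma=1-\epsilon+\frac2n,\qquad n_1=\lfloor n/2\rfloor,\qquad \eta=\frac{1+\sqrt{2\log((K+1)n)}}{\sqrt{n_1}}.
\]
\begin{enumerate}
\item Compute the empirical version $\hat\sigma$ of \eqref{eq:sigma} from the first $n_1$ observations, and set $\sigma_0=\hat\sigma-\eta$. If $\sigma_0\le0$, return $\tau=\infty$. Otherwise define $B,L$ by \eqref{eq:BL}, put $m=\lfloor n/(44L)\rfloor$, and return $\tau=\infty$ unless
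\begin{equation}\label{eq:gate}
m\epsilon^2\ge32B^2\log(2Bn).
\end{equation}
\item From the remaining observations, draw $m$ weighted scores and form $\hat F(t)=m^{-1}\sum_iw_i\ind{a_i\le t}$. Let $t(u)=\inf\{t:\hat F(t)\ge u\}$ for $0<u<1$, with $\inf\emptyset=\infty$. Let $t(u)=-\infty$ for $u\le0$ and $t(u)=\infty$ for $u\ge1$.
\item Put $\Delta=B/\sqrt m$. Form a list of levels with $m$ copies of each of $\pm\infty$, and $\lceil m2^{-j}\rceil$ copies of each of $\gamma\pm2^j\Delta$ for every integer $j\ge0$ with $2^j\Delta<1$. Sort it as $u_1\le\dots\le u_N$. Set $t_i=t(u_i)$, $t_0=-\infty$ and $t_{N+1}=\infty$.
\item For $i=1,\dots,N$, draw a new weighted score $(a,w)$, and then a sign $\xi_i$ with conditional mean $(w\ind{a\le t_i}-\gamma)/(2B)$. Return $\tau=t_J$, with $J$ as in \eqref{eq:J}.
\end{enumerate}
If the observations run out at any point, return $\tau=\infty$. Condition \eqref{eq:gate} implies $n\ge4/\epsilon$. Hence $1/2\le\gamma\le1-\epsilon/2$ in Steps 2--4, and the signs are well defined.

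\begin{theorem}\label{thm:main}
Let $P\in\cP_R$, and let $\alpha$, $g$ and $\phi$ be arbitrary. There is a universal constant $C$ such that the following holds.
\begin{enumerate}
\item[(a)] For every $n$, we have $\PP\big(Y_{new}\in\cT_\tau(X_{new})\big)\ge1-\epsilon$.
\item[(b)] Suppose that $F$ is continuous and $\sigma>0$, and put $\Gamma=K^4\sigma^{-12}$. If $n\ge C\epsilon^{-2}\Gamma\log n$, then
\[
\PP\big(Y_{new}\in\cT_\tau(X_{new})\big)\le1-\epsilon+\frac{C\Gamma}{n},\qquad
\E\big(F(\tau)-1+\epsilon\big)^2\le\frac{C\Gamma}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau^*$ be the output when Steps 2--4 may read an infinite independent sample. Then $\tau\in\{\tau^*,\infty\}$.

Each of the $K+1$ matrices in Step 1 is an average of independent matrices of Frobenius norm at most one. Its Frobenius error has mean at most $n_1^{-1/2}$, and changes by at most $2/n_1$ when one observation is replaced. By McDiarmid's inequality, all these errors are at most $\eta$ with probability at least $1-1/n$. By Weyl's inequality, the event
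\[
\Omega=\{\sigma-2\eta\le\sigma_0\le\sigma\}
\]
therefore has probability at least $1-1/n$.

\emph{Validity.} If $n<4/\epsilon$, the rule always returns $\infty$, so assume $n\ge4/\epsilon$. Condition on the first $n_1$ observations, and suppose that $\Omega$ holds and Step 1 is passed. Then \eqref{eq:unbiased} applies. Given also $\hat F$, the signs are independent with means
\[
f_i=\frac{F(t_i)-\gamma}{2B},\qquad 1\le i\le N .
\]
The difference $F(t_J)-\gamma-2Bf_J$ vanishes for $1\le J\le N$. It lies in $[0,2B]$ for $J=0$ and in $[-2B,0]$ for $J=N+1$.

The first $m$ signs have mean at most $-\epsilon/(4B)$, and the last $m$ have mean at least $\epsilon/(4B)$. By Lemma~\ref{lem:tail} and \eqref{eq:gate}, each of the events $J=0$ and $J=N+1$ has probability at most $\exp(-m\epsilon^2/(32B^2))\le1/(2Bn)$. Lemma~\ref{lem:walk} now gives
\begin{equation}\label{eq:mean}
\big|\E[F(\tau^*)\mid\hat F]-\gamma\big|\le1/n .
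\end{equation}
So on $\Omega$ the conditional miscoverage of $\tau\ge\tau^*$ is at most $\epsilon-1/n$. This also holds when Step 1 is not passed, since $\tau=\infty$ in that case. Adding $\PP(\Omega^c)\le1/n$ proves (a).

\emph{Concentration.} Under the assumptions of (b), with $C$ large enough, we have $\eta\le\sigma/4$. On $\Omega$ this gives $\sigma/2\le\sigma_0\le\sigma$, hence $B^2L=O(\Gamma)$ and $m\ge n/(88L)$, and Step 1 is passed. Condition again on first observations for which $\Omega$ holds.

Put $e=\sup_t|\hat F(t)-F(t)|$. Symmetrization, followed by Doob's $L^2$ inequality along the sorted scores $a_i$, gives $\E e^2\le16B^2/m=16\Delta^2$. Since $F$ is continuous and $\hat F$ is right-continuous,
\begin{equation}\label{eq:quantile}
|F(t(u))-u|\le e\qquad\text{for }0<u<1 .
\end{equation}
Condition on $\hat F$ and take $j\ge0$ with $e\le2^{j-1}\Delta$. The event $F(\tau^*)>\gamma+2^{j+1}\Delta$ is impossible unless $u=\gamma+2^j\Delta<1$. In that case, $u$ occupies a block of at least $m2^{-j}$ consecutive positions in the list. By \eqref{eq:quantile},
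\[
2^{j-1}\Delta\le F(t(u))-\gamma\le2^{j+1}\Delta .
\]
The event thus requires $J$ to lie after this block. All signs from the start of the block onward have mean at least $2^{j-1}\Delta/(2B)=2^{j-2}/\sqrt m$. Lemma~\ref{lem:tail} bounds the probability by $\exp(-2^j/32)$. The same argument applies to the event $F(\tau^*)<\gamma-2^{j+1}\Delta$.

The smallest admissible $j$ satisfies $2^j\Delta\le\max(\Delta,4e)$. Therefore
\[
\E\big[(F(\tau^*)-\gamma)^2\mid\hat F\big]\le4\max(\Delta,4e)^2+2\Delta^2\sum_{j\ge0}4^{j+2}\exp(-2^j/32).
\]
The expectation of the right-hand side is $O(\Delta^2)=O(\Gamma/n)$.

\emph{Running out of data.} Every $j$ in Step 3 has $2^j\le m$, so $N\le2m+2\sum_{j\ge0}2m2^{-j}=10m$. The rule thus draws at most $11m$ weighted scores, and their number is fixed after Step 1. The total number of observations they read has mean at most $11mL\le n/4$ and variance at most $11mL^2\le nL/4$. At least $n/2$ observations are available. By Chebyshev's inequality, $\tau\ne\tau^*$ has conditional probability at most $4L/n=O(\Gamma/n)$. Combining this with \eqref{eq:mean}, the concentration bound and $\PP(\Omega^c)\le1/n$ proves (b).
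\end{proof}

Part (a) needs no rank condition and no accuracy of the classifier. Part (b) also controls the size of the sets. Suppose that $\E|\cT_t(X)|$ is a function of $F(t)$ that is twice differentiable at $1-\epsilon$. As this function is bounded, Taylor's formula and (b) show that the expected size is within $O(1/n)$ of that of the ideal threshold.

The rule uses $R$ only to find $\sigma_0$. A user who knows a lower bound on $\sigma$ at the true dimension can take it as $\sigma_0$ and need not specify $R$.

\subsection{Efficiency}

We now let the procedure learn the score as well. A randomized predictor is described by its inclusion probabilities $h:\cX\to[0,1]^K$. Its size is $\E\sum_yh_y(X)$, and its coverage under a law $P'$ is $\E_{P'}h_Y(X)$. Call $P'\in\cP_R$ \emph{compatible} with $P$ if it gives $(X,S)$ the same law. Define
\begin{align*}
\Lambda^*(P)&=\inf\Big\{\E\textstyle\sum_yh_y(X):\ \E_P\,h_Y(X)\ge1-\epsilon\Big\},\\
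\Lambda_R(P)&=\inf\Big\{\E\textstyle\sum_yh_y(X):\ \E_{P'}h_Y(X)\ge1-\epsilon\text{ for all compatible }P'\Big\}.
\end{align*}
The first quantity is the size achieved by an oracle that knows the law of $(X,Y)$ \citep{sadinle2019}. The second is the best that partial labels allow.

\begin{theorem}\label{thm:size}
Every $R$-valid procedure has expected size at least $\Lambda_R(P)$, for every $P\in\cP_R$ and every $n$. There is an $R$-valid procedure whose expected size converges to $\Lambda_R(P)$ for every $P\in\cP_R$.
\end{theorem}

\begin{proof}
For the lower bound, let $h_y(x)$ be the probability that the procedure includes $y$ at $x$, averaged over the data. This function is the same under all compatible laws, so validity makes it feasible for $\Lambda_R(P)$.

For the upper bound, take nested finite partitions $\cA_n$ that generate the Borel sets of $\cX$, with $|\cA_n|\le\sqrt n$. Replacing $X$ by its cell does not increase the dimension, because averages of $q_y$ stay in $V_y$. Let $\mu_n$ be the joint law of the cell and $S$, and let $\hat\mu_n$ be its empirical version. Then
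\[
\E\|\hat\mu_n-\mu_n\|_1\le2^{K/2}n^{-1/4}=:\delta_n^2 ,
\]
so $\|\hat\mu_n-\mu_n\|_1\le\delta_n$ with probability at least $1-\delta_n$.

If $\delta_n>\epsilon$, predict $\cY$. Otherwise consider all laws of (cell, $Y$, $S$) of dimension at most $R$ whose observable marginal is within $\delta_n$ of $\hat\mu_n$. Among the cellwise constant $h$ with coverage at least $1-\epsilon+\delta_n$ under all these laws, choose $\hat h$ of least empirical size. The feasible set is compact and contains $h\equiv1$. Include $y$ at $x$ with probability $\hat h_y(x)$. The miscoverage is at most $\delta_n+(\epsilon-\delta_n)$, so the procedure is $R$-valid.

Fix $\kappa\in(0,1)$, and take a feasible predictor for $\Lambda_R(P)$ of size at most $\Lambda_R(P)+\kappa$. Mix it with the constant predictor $1$, using weight $\kappa$. Then take the conditional expectation given a sufficiently fine partition $\cA_{n_0}$. All compatible laws share the marginal $P_X$. By martingale convergence, the resulting $h$ has coverage at least $1-\epsilon+\kappa\epsilon/2$ under all of them. Its size is at most $\Lambda_R(P)+(K+1)\kappa$.

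We claim that, for large $n$, this $h$ has coverage at least $1-\epsilon+\delta_n$ under every law on cells that has dimension at most $R$ and observable marginal within $2\delta_n$ of $\mu_n$. Suppose not, and take a sequence of counterexamples. Regard their conditional vectors $q_y^n$ as functions on $\cX$, filling cells of mass zero with the values from a cell of positive mass. Along a subsequence, the subspaces $V_y^n$ have constant dimensions, their orthogonal projections converge, and each $q_y^n$ converges weakly in $L^2(P_X)$ to some $q_y'$.

Each $q_y'$ is nonnegative, is supported on sets containing $y$, and takes values in the limit of $V_y^n$. The $L^1(P_X)$ distance between $\sum_yq_y^n$ and $\E[\sum_yq_y\mid\cA_n]$ is at most $4\delta_n$. Hence $\sum_yq_y'=\sum_yq_y$, and the $q_y'$ define a compatible law. The cell probabilities of the counterexamples are within $2\delta_n$ of the true ones in $\ell^1$, so the coverages of $h$ converge to its coverage under this law. That coverage is therefore at most $1-\epsilon$, a contradiction.

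Thus, for large $n$, $h$ is feasible whenever $\|\hat\mu_n-\mu_n\|_1\le\delta_n$. On that event, the size of $\hat h$ exceeds that of $h$ by at most $2K\delta_n$. Off the event it is at most $K$. Let $n\to\infty$ and then $\kappa\to0$.
\end{proof}

For $R=K2^{K-1}$, the constraint defining $\Lambda_R$ reads $\E\min_{y\in S}h_y(X)\ge1-\epsilon$. This is the necessary condition of \citet{cauchois2022}, so Theorem~\ref{thm:size} shows that their bound is attained.

For smaller $R$, partial labels may cost nothing at all. Say that $P$ has \emph{rich instances} if the coordinates of $c(X)$ are linearly independent in $L^2(P_X)$. For an instance-independent mechanism, this means that the $K$ class distributions of $X$ are linearly independent. They may overlap everywhere. Call the mechanism \emph{separating} if, for each $y$, the matrix $Q$ has full column rank after we delete the columns of label $y$ and the rows of all sets containing $y$. Neither notion depends on the choice of bases.

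\begin{theorem}\label{thm:oracle}
\begin{enumerate}
\item[(a)] If $P$ has dimension $R$, rich instances and a separating mechanism, then $\sigma>0$ for suitable $g$ and $\phi$, and $\Lambda_R(P)=\Lambda^*(P)$.
\item[(b)] Let $Q$ be an instance-independent mechanism such that $Q(s\mid y)>0$ exactly when $y\in s\in\cS$, for some family $\cS$. If $Q$ is not separating, then some $P$ with mechanism $Q$ and rich instances, on a $K$-point instance space, has $\Lambda_K(P)>\Lambda^*(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\phi(s)$ be the standard basis vector indexed by $s$, and let $g$ be a small positive multiple of $c$. In the notation of the proof of Theorem~\ref{thm:decode}, $G$ is invertible by richness, and $\rank\Phi_y=R-r_y$ by separation. If $Qv=0$, separation at $y$ gives $D_zv=0$ for all $z\ne y$. Using two different labels $y$ gives $v=0$, so $\Phi=Q$ has rank $R$. Hence $\sigma>0$.

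Both $\sigma$ and the right-hand side of \eqref{eq:decode} are the same for all compatible laws. By Theorem~\ref{thm:decode}, these laws agree on $(X,Y)$.

(b) There are a label $y$ and a vector $v\ne0$ with $v_y=0$ such that $Qv$ vanishes on all sets omitting $y$. Define $u$ by $u_z=v_z$ for $z\ne y$ and $u_y=-\one^\top v$.

Let $\cX=\cY$ and let $Y$ be uniform. Choose $A(x\mid z)=\PP(X=x\mid Y=z)$ with diagonal entries $1-\epsilon$ and positive off-diagonal entries close to $\epsilon/(K-1)$, such that
\begin{equation}\label{eq:nonzero}
\sum_xu_xA(x\mid y)\ne0 .
\end{equation}
If $u$ is not constant off $y$, a small perturbation of the off-diagonal entries achieves this. If $u$ equals a constant $b$ off $y$, then $b\ne0$ and the sum is $b(\epsilon-(K-1)(1-\epsilon))\ne0$.

The matrix $A$ is diagonally dominant, so the instances are rich. Every $p_x(x)$ exceeds every $p_z(x')$ with $z\ne x'$. By the Neyman--Pearson lemma, the predictor $x\mapsto\{x\}$, whose coverage is exactly $1-\epsilon$, is the unique minimizer for $\Lambda^*(P)$.

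Write $\nu(x,z)=A(x\mid z)/K$. For small $|\theta|$, define
\[
\nu'(x,z)=\nu(x,z)+\theta u_z\nu(x,y),\qquad
Q'(\cdot\mid y)=\frac{Q(\cdot\mid y)-\theta Qv}{1+\theta u_y},
\]
and leave the other columns of $Q$ unchanged. Then $\nu'$ is a probability distribution. So is $Q'(\cdot\mid y)$, because $Qv$ is supported on sets $s\in\cS$ containing $y$, where $Q(s\mid y)>0$. Also $\sum_z\nu'(x,z)Q'(\cdot\mid z)=\sum_z\nu(x,z)Q(\cdot\mid z)$, so the new law is compatible with $P$.

Under this law, $x\mapsto\{x\}$ has coverage $1-\epsilon+(\theta/K)\sum_xu_xA(x\mid y)$. By \eqref{eq:nonzero}, this is below $1-\epsilon$ for one sign of $\theta$. The infimum defining $\Lambda_K(P)$ is attained by compactness, and so it exceeds $\Lambda^*(P)$.
\end{proof}

\section{Examples}

\subsection{Typical Mechanisms}

Up to a null set of mechanisms, separation depends only on the numbers $r_y$ and on which candidate sets can occur.

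\begin{prop}\label{prop:hall}
Fix a family $\cS$ of sets covering $\cY$ and positive integers $r_1,\dots,r_K$. Consider matrices $Q$ with $r_y$ columns for label $y$, each a distribution on $\{s\in\cS:y\in s\}$. If
\begin{equation}\label{eq:hall}
\big|\{s\in\cS:\ y\notin s,\ s\cap A\ne\emptyset\}\big|\ \ge\ \sum_{z\in A}r_z\qquad\text{for all }y\text{ and all }A\subseteq\cY\setminus\{y\},
\end{equation}
then Lebesgue-almost every such $Q$ is separating. Otherwise none is.
\end{prop}

\begin{proof}
Fix $y$ and make the deletions in the definition of separation. Columns of the same label allow nonzero entries in the same rows. By Hall's theorem, \eqref{eq:hall} for this $y$ therefore holds exactly when the remaining columns can be matched to distinct rows through allowed entries. This is the case exactly when some minor using all remaining columns is a nonzero polynomial in those entries. A nonzero polynomial vanishes only on a null set, and normalizing the columns does not change the rank.
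\end{proof}

For instance-independent mechanisms, where $r_y=1$, the criterion gives the following.
\begin{itemize}
\item If the candidate sets are pairs, view them as the edges of a graph on $\cY$. Then \eqref{eq:hall} says that after deleting any vertex, every component contains a cycle. It suffices that each label can be confused with three others.
\item Semi-supervised data, where $S$ is $\{Y\}$ or $\cY$ with unknown class-dependent probabilities, satisfy \eqref{eq:hall}.
\item Positive and unlabeled data, where $\cS=\{\{1\},\{1,2\}\}$, violate it. So do single complementary labels, where $|S|=K-1\ge2$.
\end{itemize}
If all nonempty sets can occur and $r_y=r$ for all $y$, the left-hand side of \eqref{eq:hall} is $2^{K-1}(1-2^{-|A|})$. The criterion becomes $r\le(2^{K-1}-1)/(K-1)$. Thus even an exponentially large dimension of instance dependence is compatible with separation.

\subsection{Random Contamination}

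In the random contamination scheme of \citet{javanmardi2023}, wrong labels become candidates independently with probability $\rho<1$. If none does, one is added, which we take to be uniformly chosen. No observation is then precise.

Let $K\ge4$, $R=K$, $g=\hat f$ and $\phi(s)=\one_s/|s|$. The matrix $G$ has entries $\E[\ind{Y=y}\hat f(X)_z]$, so it is the confusion matrix of the classifier. For distinct labels $y,z,z'$, put
\[
\beta=\E\Big[\frac{\ind{y,z'\notin S}}{|S|}\,\Big|\,Y=z\Big]
\ \ge\ \frac1K\Big((1-\rho)^2-\frac{2(1-\rho)^{K-1}}{K-1}\Big)\ \ge\ \frac{(1-\rho)^2}{3K}.
\]
Outside its zero row and column, $\Phi_y$ equals $\beta I$ plus a nonnegative multiple of $\one\one^\top$. The matrix $\Phi$ has the same form with a coefficient at least $\beta$. Hence
\[
\sigma\ \ge\ \frac{(1-\rho)^2}{3K}\,s_K(G).
\]
So for any classifier with an invertible confusion matrix and a continuous score distribution, Theorem~\ref{thm:main} gives the guarantees \eqref{eq:classical}. The rule is told neither $\rho$ nor that the mechanism is symmetric.

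\section{Conclusion}

Partial labels from an unknown mechanism can support the same guarantees as precise labels: finite-sample validity, overcoverage of order $1/n$, and asymptotically optimal size. For instance-independent mechanisms, Theorems~\ref{thm:size} and~\ref{thm:oracle} answer the efficiency question of \citet{javanmardi2023} in the large-sample limit.

The results have two main limitations. First, the constants in Theorem~\ref{thm:main} are polynomial but large, and we make no claim about performance at practical sample sizes. Second, validity needs only an upper bound $R$, but matching the oracle generally needs the exact dimension. This is unavoidable. In an instance-independent law, relabel $y$ as $z$ whenever $z\in S$. The data are unchanged and the new law lies in $\cP_{K+1}$, so a $(K+1)$-valid procedure must cover both versions of the label. In particular, we do not claim oracle efficiency for the instance-dependent contamination in the experiments of \citet{javanmardi2023}. Theorem~\ref{thm:size} describes what remains possible in such cases.

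\begin{thebibliography}{99}\small
\bibitem[Anderson and Rubin(1956)]{anderson1956} T. W. Anderson and H. Rubin. Statistical inference in factor analysis. \emph{Third Berkeley Symposium}, 1956.
\bibitem[Beskos et~al.(2006)]{beskos2006} A. Beskos, O. Papaspiliopoulos, G. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{JRSS B}, 68, 2006.
\bibitem[Cauchois et~al.(2022)]{cauchois2022} M. Cauchois, S. Gupta, A. Ali and J. Duchi. Predictive inference with weak supervision. arXiv:2201.08315, 2022.
\bibitem[Childs et~al.(2017)]{childs2017} A. Childs, R. Kothari and R. Somma. Quantum algorithm for systems of linear equations with exponentially improved dependence on precision. \emph{SIAM J. Comput.}, 46, 2017.
\bibitem[Cid-Sueiro(2012)]{cid2012} J. Cid-Sueiro. Proper losses for learning from partial labels. \emph{NeurIPS}, 2012.
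\bibitem[Cour et~al.(2011)]{cour2011} T. Cour, B. Sapp and B. Taskar. Learning from partial labels. \emph{JMLR}, 12, 2011.
\bibitem[D'Haultfoeuille(2010)]{dhaultfoeuille2010} X. D'Haultfoeuille. A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics}, 154, 2010.
\bibitem[Fotakis et~al.(2021)]{fotakis2021} D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Efficient algorithms for learning from coarse labels. \emph{COLT}, 2021.
\bibitem[Fuchs and Kalinke(2025)]{fuchs2025} T. Fuchs and F. Kalinke. Partial-label learning with conformal candidate cleaning. arXiv:2502.07661, 2025.
\bibitem[Groeneboom and Wellner(1992)]{groeneboom1992} P. Groeneboom and J. Wellner. \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.
\bibitem[Javanmardi et~al.(2023)]{javanmardi2023} A. Javanmardi, Y. Sale, P. Hofman and E. H\"ullermeier. Conformal prediction with partially labeled data. arXiv:2306.01191, 2023.
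\bibitem[Katz-Samuels et~al.(2019)]{katz2019} J. Katz-Samuels, G. Blanchard and C. Scott. Decontamination of mutual contamination models. \emph{JMLR}, 20, 2019.
\bibitem[Keane and O'Brien(1994)]{keane1994} M. Keane and G. O'Brien. A Bernoulli factory. \emph{ACM TOMACS}, 4, 1994.
\bibitem[Lipton et~al.(2018)]{lipton2018} Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. \emph{ICML}, 2018.
\bibitem[Liu and Dietterich(2014)]{liu2014} L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. \emph{ICML}, 2014.
\bibitem[Liu et~al.(2025)]{liu2025} W. Liu, \'A. de Paula and E. Tamer. Prediction sets and conformal inference with interval outcomes. arXiv:2501.10117, 2025.
\bibitem[Plass et~al.(2017)]{plass2017} J. Plass, M. Cattaneo, G. Schollmeyer and T. Augustin. On the testability of coarsening assumptions: a hypothesis test for subgroup independence. \emph{Int. J. Approx. Reasoning}, 90, 2017.
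\bibitem[Podkopaev and Ramdas(2021)]{podkopaev2021} A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. \emph{UAI}, 2021.
\bibitem[Sadinle et~al.(2019)]{sadinle2019} M. Sadinle, J. Lei and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. \emph{JASA}, 114, 2019.
\bibitem[Sesia et~al.(2023)]{sesia2023} M. Sesia, Y. X. R. Wang and X. Tong. Adaptive conformal classification with noisy labels. arXiv:2309.05092, 2023.
\bibitem[Si et~al.(2024)]{si2024} W. Si, S. Park, I. Lee, E. Dobriban and O. Bastani. PAC prediction sets under label shift. \emph{ICLR}, 2024.
\bibitem[Vovk(2012)]{vovk2012} V. Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.
\bibitem[Vovk et~al.(2005)]{vovk2005} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
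\bibitem[Vovk and Petej(2014)]{vovk2014} V. Vovk and I. Petej. Venn--Abers predictors. \emph{UAI}, 2014.
\bibitem[Wan et~al.(2022)]{wan2022} K. Wan, M. Berta and E. Campbell. Randomized quantum algorithm for statistical phase estimation. \emph{Phys. Rev. Lett.}, 129, 2022.
\end{thebibliography}

\appendix

\section{Unbiased Weighted Scores}

A \emph{$(b,\ell)$-sampler} for a matrix $A$ is a randomized routine that reads $T$ unused observations and returns a matrix $\hat A$ with
\[
\E\hat A=A,\qquad\|\hat A\|\le b,\qquad\E T^2\le\ell^2 .
\]
In our samplers, $T$ depends only on internal randomness, and different calls are independent.

The next lemma is a matrix analogue of a Bernoulli factory \citep{keane1994}. It combines the Poisson estimator of an exponential \citep{beskos2006} with Fourier representations and random products of the kind used in quantum algorithms \citep{childs2017,wan2022}.

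\begin{lem}\label{lem:spectral}
Let $f:\RR\to\RR$ be smooth, and suppose that $f$ and its first five derivatives are square integrable. If a real symmetric matrix $H$ has a $(b,\ell)$-sampler and $0<s\le b$, then $f(H/s)$ has a $(C_f,\,C_f\ell b^2/s^2)$-sampler, where $C_f$ depends only on $f$.
\end{lem}

\begin{proof}
By symmetrizing, we may assume that the sampler for $H$ returns symmetric matrices. By Plancherel's theorem and the Cauchy--Schwarz inequality, $f(x)=\int e^{i\omega x}k(\omega)\,d\omega$ with $\int(1+\omega^4)|k(\omega)|\,d\omega<\infty$.

Draw $\omega$ with density $|k|/\|k\|_1$, and put
\[
z=|\omega|b/s,\qquad\lambda=1+z^2,\qquad r=\sqrt{1+z^2/\lambda^2}.
\]
Draw $N\sim\mathrm{Poisson}(\lambda r)$, obtain independent samples $H_1,\dots,H_N$ of $H$, and form
\[
U=e^{\lambda(r-1)}\prod_{j=1}^N\frac1r\Big(I+\frac{i\omega H_j}{s\lambda}\Big).
\]
Each $H_j$ is real symmetric, so each factor has norm at most one. Since $\lambda(r-1)\le z^2/(2\lambda)\le1/2$, we get $\|U\|\le e^{1/2}$. By independence,
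\[
\E[U\mid\omega]=e^{-\lambda}\sum_{N\ge0}\frac{\lambda^N}{N!}\Big(I+\frac{i\omega H}{s\lambda}\Big)^N=e^{i\omega H/s}.
\]
Return the real part of $\|k\|_1\,U\,k(\omega)/|k(\omega)|$. It has mean $f(H/s)$ and norm at most $e^{1/2}\|k\|_1$. Finally, $\E T^2\le\ell^2\,\E N^2$. As $\lambda r\le3/2+z^2$ and $\E\omega^4<\infty$, the moment $\E N^2$ is at most a constant times $(b/s)^4$.
\end{proof}

\begin{lem}\label{lem:score}
There is a universal $C_0\ge1$ such that, for every $\sigma_0\in(0,1]$, some routine returns a pair $(a,w)$ with $|w|\le B$ after reading $T$ observations with $\E T^2\le L^2$, where $B,L$ are as in \eqref{eq:BL}. If $P\in\cP_R$ and $\sigma_0\le\sigma$, the pair satisfies \eqref{eq:unbiased}.
\end{lem}

\begin{proof}
Fix a smooth function $\chi$ that equals one near zero and vanishes outside $(-1,1)$. Put $\psi(x)=(1-\chi(x))/x$ and $\psi(0)=0$. Lemma~\ref{lem:spectral} applies to both functions. If all nonzero eigenvalues of $H$ have modulus at least $s$, then $\chi(H/s)$ is the projection onto $\ker H$, and $\psi(H/s)/s=H^+$.

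The norm and cost bounds below hold for every law. To identify the means, we assume $P\in\cP_R$ and $\sigma_0\le\sigma$, and use the spectral bounds of Theorem~\ref{thm:decode}.

For $A\in\{M,M_1,\dots,M_K\}$, one observation gives a $(1,1)$-sampler for
\[
H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
\]
The lower right block of $\chi(H/\sigma_0)$ is the projection onto $\ker A$, and the lower left block of $\psi(H/\sigma_0)/\sigma_0$ is $A^+$. So $M^+$ has an $(O(\sigma_0^{-1}),O(\sigma_0^{-2}))$-sampler. Each $E_y$ is the difference of the projections onto $\ker M_y$ and $\ker M$, so it has an $(O(1),O(\sigma_0^{-2}))$-sampler.

Choosing $y$ uniformly gives a sampler for $W/K$ with the same bounds. Applying Lemma~\ref{lem:spectral} to it, with $\psi$ and $s=\sigma_0^2/K$, gives an $(O(K\sigma_0^{-2}),O(K^2\sigma_0^{-6}))$-sampler for $KW^+$.

Now draw a uniform label $y$ and two unused observations $(X',S')$ and $(X,S)$. Draw independent samples $A_1,A_2,A_3$ of $E_y$, $KW^+$ and $M^+$, and return
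\[
a=\alpha(X,y),\qquad w=g(X')^\top A_1A_2A_3\,\phi(S).
\]
The bounds on $|w|$ and $T$ follow. By independence and \eqref{eq:decode},
\[
\E\big[w\ind{a\le t}\big]=\sum_y\E\big[p_y(X)\ind{\alpha(X,y)\le t}\big]=F(t).\qedhere
\]
\end{proof}

\section{The Minimum of a Random Walk}

We use the notation of \eqref{eq:J}. Minimizing a cumulative sum is the standard way to invert an isotonic regression \citep{groeneboom1992}. The device of trying both outcomes of an extra observation also appears in Venn--Abers prediction \citep{vovk2014}.

\begin{lem}\label{lem:walk}
For arbitrary means $f_1,\dots,f_N\in[-1,1]$, we have $\E f_J=0$.
\end{lem}

\begin{proof}
For $0\le k\le N$ and $x\in[-1,1]$, insert an independent sign of mean $x$ after step $k$. Let $H_k(x)$ be the expected minimum of the longer walk. This is an affine function of $x$. Exchanging two adjacent steps with equal means does not change the law of the walk, so $H_{k-1}(f_k)=H_k(f_k)$ for $1\le k\le N$. Moreover, $H_0(-1)=\E\min Z-1$ and $H_N(1)=\E\min Z$. Telescoping gives
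\begin{equation}\label{eq:telescope}
\sum_{k=0}^N(f_{k+1}-f_k)\,H_k'=1 .
\end{equation}
Put $a=\min_{j\le k}Z_j$ and $b=\min_{j\ge k}Z_j$. Both are integers, so
\[
H_k'=\tfrac12\E\big[\min(a,b+1)-\min(a,b-1)\big]=\tfrac12\big[\PP(b<a)+\PP(b\le a)\big].
\]
We have $b<a$ exactly when the first minimizer exceeds $k$, and $b\le a$ exactly when the last minimizer is at least $k$. Hence $H_k'=\PP(J>k)$. The left-hand side of \eqref{eq:telescope} therefore equals $\E f_J-f_0=\E f_J+1$.
\end{proof}

\begin{lem}\label{lem:tail}
Let $0\le k_0<k_1\le N$ and $d>0$. If $f_i\ge d$ for $k_0<i\le N$, then $\PP(J>k_1)\le\exp(-(k_1-k_0)d^2/2)$. If $f_i\le-d$ for $1\le i\le k_1$, the same bound holds for $\PP(J\le k_0)$.
\end{lem}

\begin{proof}
If $J>k_1$, some $k\ge k_1$ is a minimizer, and so $Z_k\le Z_{k_0}$. By Hoeffding's lemma, $\E e^{-d\xi_i}\le e^{-d^2/2}$ for $i>k_0$. Thus $\exp\big(-d(Z_k-Z_{k_0})+(k-k_0)d^2/2\big)$, for $k\ge k_0$, is a nonnegative supermartingale starting at one. On the event $J>k_1$ it reaches $\exp((k_1-k_0)d^2/2)$, and Ville's inequality gives the first bound. The second follows by reversing the order and the signs of the steps.
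\end{proof}

\end{document}
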